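# Average-Case Complexity of Projection onto Minkowski Sums with Application to the Overlapping Group Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

The proximal map of the $\ell_{1,p}$ overlapping group lasso can be computed by block descent on a Minkowski sum of norm disks. The method is fast on randomly generated inputs, although on special inputs it is only sublinear. We study the expected number of sweeps needed to reach accuracy $\varepsilon$ from every starting point when the input is random, for instance Gaussian. For $p=2$ and every overlapping group structure, this number has exact order $\log^{r+1}(1/\varepsilon)$, where $r$ is an explicit combinatorial depth of the groups. The value $p=2$ is critical. For $p>2$ the expectation is $O(\log^2(1/\varepsilon))$ whatever the depth, while for $p<2$ it grows like a power of $1/\varepsilon$. The proofs rest on a formula for the distribution of the proximal point as a sum over spanning forests.

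## 1. Introduction

Structured sparsity is commonly imposed by penalizing the norms of groups of coefficients. When the groups overlap, the proximal map of the penalty is computed by an inner loop, and the cost of that loop governs the cost of fitting the model.

Let $G_1,\dots,G_k$ be distinct nonempty sets with union $\{1,\dots,d\}$, let $\lambda_i>0$, and let $1<p<\infty$ and $1/p+1/q=1$. We regard $\mathbb R^{G}$ as a coordinate subspace of $\mathbb R^d$. The term $\sigma_i(u)=\lambda_i\|u_{G_i}\|_p$ is the support function of the disk
$$C_i=\{a\in\mathbb R^{G_i}:\|a\|_q\le\lambda_i\}.$$
The proximal map of $\sum_i\sigma_i$ therefore sends $x$ to $u=x-P_M(x)$, where $M=C_1+\dots+C_k$. Lange et al. (2019) compute the projection by Algorithm 1.

> **Algorithm 1** Block descent with viscosity $\rho\ge0$
>
> Start from a feasible $a=(a_1,\dots,a_k)\in C_1\times\dots\times C_k$. In each sweep, for $i=1,\dots,k$ in turn, set
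> $$a_i\leftarrow P_{C_i}\Big(a_i+\tfrac1{1+\rho}\big(x-\textstyle\sum_h a_h\big)\Big).$$

Write $a^n$ for the iterate after $n$ sweeps and $e=P_M(x)-\sum_i a_i$ for the error. The objective $\frac12\|x-\sum_i a_i\|^2$ exceeds its minimum by
$$g(a)=\langle u,e\rangle+\tfrac12\|e\|^2,\qquad \langle u,e\rangle\ge0. \tag{1}$$

**Slow inputs.** Lange et al. (2019, Sect. 5.1) assert a linear rate for $p\ge2$ on the grounds that the disks are strongly convex. However, a disk in a proper subspace is not strongly convex in $\mathbb R^d$, and the assertion can fail. Take $p=2$, $\rho=0$, unit weights, groups $\{1,2\},\{2\},\{3\}$, and the exterior point $x=(1,1,2)$. Starting from zero, induction gives $a_1^n=(\sqrt n,1,0)/\sqrt{n+1}$, so $\|e\|\sim1/(2n)$. Yet their experiments on random inputs nearly always finish within tens of sweeps. This suggests a question: *how many sweeps does a random input require?*

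**Random inputs.** Let $N_\varepsilon(x)$ be the least $n$ such that $g(a^n)\le\varepsilon$ for every feasible start. Allowing all starts covers warm starting within an outer method. We draw $x$ from a density $f$ such that
$$f(x)\le C\prod_j(1+|x_j|)^{-2},\qquad f\ge c>0\text{ on a neighborhood of }M. \tag{2}$$
Every nondegenerate Gaussian qualifies.

**Depth.** A *cascade of length* $m$ is a sequence $s_0,H_1,s_1,\dots,H_m,s_m$ of distinct coordinates $s_l$ and groups $H_l$ with
$$H_l\cap\{s_0,\dots,s_l\}=\{s_{l-1},s_l\},\qquad l=1,\dots,m.$$
It is *closed* if $m=0$, or if some group $H\ne H_m$ contains $s_m$ and none of $s_0,\dots,s_{m-2}$. The *depth* $r$ is the greatest length of a closed cascade. It is positive exactly when two groups overlap.

For $r\ge1$, Theorems 3.1 and 4.1 give the following answer as $\varepsilon\to0$, for all weights, viscosities, and orderings of the groups.

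| Penalty | $\mathbb E\,N_\varepsilon$ |
|---|---|
| $1<p<2$ | $\Omega(\varepsilon^{1-2/p})$ and $O(\varepsilon^{-1})$ |
| $p=2$ | $\Theta(\log^{r+1}(1/\varepsilon))$ |
| $2<p<\infty$ | $O(\log^2(1/\varepsilon))$, attained if two groups share two coordinates |

The logarithmic orders are the same if accuracy is measured by $\|e\|$, by (1) and because our lower bounds use bounded inputs. Throughout, $\|\cdot\|$ is the Euclidean norm and $\mathbf 1_s$ is the $s$th unit vector. Constants in $\lesssim$, $\asymp$, and $O(\cdot)$ depend only on the groups, the weights, $p$, $\rho$, and $f$.

## 2. Error Bounds for Sums of Disks

For a subfamily $I$ of the groups, put $U_I=\bigcup_{i\in I}G_i$ and $M_I=\sum_{i\in I}C_i$, a convex body in $\mathbb R^{U_I}$. Let $Z_I(y)$ be the set of feasible tuples $(b_i)_{i\in I}$ with sum $y$. We drop the subscript for the full family.

### 2.1. Block Descent and the Condition Number

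Let $K(x)\in[1,\infty]$ be the least $K\ge1$ such that
$$\operatorname{dist}\big(a,Z(P_M(x))\big)^2\le K\,g(a)\quad\text{for all feasible }a.$$
The next lemma is the usual error bound argument (Luo & Tseng, 1993). We need its constants to be independent of $x$.

**Lemma 2.1.** *The iterates satisfy*
$$\|a^n-a^0\|^2\le 2n\,g(a^0). \tag{3}$$
*Moreover, $N_\varepsilon(x)\lesssim\min\{1/\varepsilon,\ K(x)\log(1/\varepsilon)\}$ for $\varepsilon\le1/2$.*

*Proof.* Put $g_n=g(a^n)$ and $\eta_n=\|a^{n+1}-a^n\|$. Strong convexity of the block subproblems gives $\eta_n^2\le2(g_n-g_{n+1})$, and (3) follows by Cauchy–Schwarz.

The block optimality conditions supply a subgradient of the constrained objective at $a^{n+1}$ of norm $O(\eta_n)$. By convexity, $g_{n+1}\lesssim\eta_n\operatorname{dist}(a^{n+1},Z(P_M(x)))$. The feasible set is bounded, so $g_1\lesssim1$ and
$$g_{n+1}^2\lesssim(g_n-g_{n+1})\min\{1,Kg_{n+1}\}.$$
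Hence $g_n\lesssim1/n$ and $g_{n+1}\le g_n/(1+c/K)$. □

### 2.2. A Recursion over Subfamilies

Let $z$ be interior to $M_I$ and let $s\in U_I$. The line through $z$ in direction $\mathbf 1_s$ meets the boundary of $M_I$ at two points $y^\pm=z\pm\gamma_\pm\mathbf 1_s$. Define
$$L_{I,s}(z)=1+\max_\pm\ \max_{b\in Z_I(z)}\ \frac{\operatorname{dist}(b,Z_I(y^\pm))^2}{\gamma_\pm^2}.$$
These quantities give a coordinatewise version of the error bound of Robinson (1975).

**Lemma 2.2.** *If $a$ is feasible and $e=z-\sum_{i\in I}a_i$, then*
$$\operatorname{dist}(a,Z_I(z))\le\sum_{s\in U_I} L_{I,s}(z)^{1/2}|e_s|.$$

*Proof.* Let $b\in Z_I(z)$ be nearest to $a$, and put $\delta=b-a$. Since $z$ is interior, the constraint $\sum_i b_i=z$ has a Lagrange multiplier $w$. Thus
$$\Big\langle w,\sum_i c_i-z\Big\rangle\le\langle\delta,c-b\rangle\quad\text{for all feasible }c.$$
Taking $c=a$ gives $\|\delta\|^2\le\langle w,e\rangle$. Taking $c\in Z_I(y^\pm)$ nearest to $b$ gives $|w_s|\le\|\delta\|L_{I,s}(z)^{1/2}$. Combining these proves the lemma. □

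Now let $u\in\mathbb R^{U_I}$ be normal to $M_I$ at $y$, with $u=0$ allowed. Put
$$W_i=\max_{j\in G_i}|u_j|,\qquad J=\{i\in I:W_i=0\},\qquad S=U_I\setminus U_J.$$
Call the groups in $I\setminus J$ *active*. In any decomposition of $y$, each $b_i$ maximizes $\langle u,\cdot\rangle$ over $C_i$. An active summand therefore equals $\nabla\sigma_i(u)$, with entries
$$b_{ij}=\lambda_i\operatorname{sgn}(u_j)\big(|u_j|/\|u_{G_i}\|_p\big)^{p-1},\qquad j\in G_i. \tag{4}$$
These entries vanish on $U_J$, and the remaining summands range over $Z_J(y_{U_J})$.

For active $i$ and $a_i\in C_i$, write $\delta_i=b_i-a_i$. Then
$$W_i\|\delta_i\|^2\lesssim\langle u,\delta_i\rangle\quad\text{if }p\ge2, \tag{5}$$
$$W_i|\delta_{ij}|^q\lesssim\langle u,\delta_i\rangle\quad\text{if }j\in G_i\cap U_J. \tag{6}$$
Inequality (5) is the strong convexity of the $\ell_q$ ball within $\mathbb R^{G_i}$ (Garber & Hazan, 2015). Inequality (6) holds for every $p$. Indeed, $u_j=b_{ij}=0$, so Hölder's inequality gives $\langle u,a_i\rangle\le\|u_{G_i}\|_p(\lambda_i^q-|\delta_{ij}|^q)^{1/q}$.

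Assume that $u$ has no zero entry on $S$ and that $y_{U_J}$ is interior to $M_J$. Write $\Lambda_j=L_{J,j}(y_{U_J})$ for $j\in U_J$. A *link* consists of indices $i,h,h'\in I$ with $h,h'\ne i$, together with distinct coordinates $j\in G_i\cap G_h$ and $j'\in G_i\cap G_{h'}$, both in $S$. We allow $h=h'$. Define
$$Q=1+\sum_{j\in S}|u_j|^{-2/3}+\sum_{\text{links}}\frac{|u_j|^{-2/3}}{\max\{W_i,W_h,W_{h'}\}^{1/3}}+\sum_{i\text{ active}}\ \sum_{j\in G_i\cap U_J}\frac{\Lambda_j^{q/2}}{W_i}. \tag{7}$$

**Lemma 2.3.** *Let $p\ge2$. For feasible $a$, put $e=y-\sum_{i\in I}a_i$ and $\Delta=\langle u,e\rangle+\|e\|^2$. Then*
$$\operatorname{dist}(a,Z_I(y))^2\lesssim Q\Delta+\sum_{j\in U_J}\Lambda_je_j^2.$$

*Proof.* The numbers $\langle u,\delta_i\rangle$ are nonnegative and sum to $\langle u,e\rangle$, so each is at most $\Delta$. Let $D$ be the largest $|\delta_{ij}|$ over the active groups. We first show that $D^2\lesssim Q\Delta$. This is immediate if $D\le2\|e\|$. It follows from (5) if the maximum is attained at a coordinate of $U_J$.

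Otherwise the maximum is attained at some $j\in S$, where $\sum_i\delta_{ij}=e_j$ and $|e_j|<D/2$. Two entries $\delta_{ij},\delta_{hj}$ then have opposite signs and magnitudes at least $D/(2k)$. Label them so that $u_j\delta_{ij}<0$. Since $\langle u,\delta_i\rangle\ge0$, some other coordinate $j'\in G_i\cap S$ satisfies $|\delta_{ij'}|\gtrsim D|u_j|/W_i$.

The entries at $j'$ sum to $e_{j'}$. Hence either $|e_{j'}|\gtrsim|\delta_{ij'}|$, or $|\delta_{h'j'}|\gtrsim|\delta_{ij'}|$ for some $h'\ne i$. Put $W'=1$ in the first case and $W'=W_{h'}$ in the second. By (5),
$$\frac{\Delta}{D^2}\gtrsim\max\Big\{W_i,\ W_h,\ \frac{W'u_j^2}{W_i^2}\Big\}\ge|u_j|^{2/3}\max\{W_i,W_h,W'\}^{1/3}.$$
The last step uses $W_i,W_h\ge|u_j|$ and the geometric mean of the first and third terms with weights $2/3$ and $1/3$. Thus $D^2\lesssim Q\Delta$ in both cases.

It remains to bound the distance $D'$ from $(a_i)_{i\in J}$ to $Z_J(y_{U_J})$. Lemma 2.2 gives
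$$D'\le\sum_{j\in U_J}\Lambda_j^{1/2}\Big(|e_j|+\sum_{i\text{ active}}|\delta_{ij}|\Big).$$
If the largest term is $\Lambda_j^{1/2}|e_j|$, we are done. If it is $\Lambda_j^{1/2}|\delta_{ij}|$, then (6), together with $D'\lesssim1$ and $q\le2$, yields $D'^2\lesssim D'^q\lesssim\Lambda_j^{q/2}\Delta/W_i$. □

Call a point *generic* if none of its coordinates vanishes and none of its restrictions to a set $U_J$ lies on the boundary of $M_J$. Almost every point is generic. Write $\Omega=\sum_{i\text{ active}}\sigma_i$, viewed as a function on $\mathbb R^S$. We use Lemma 2.3 in two ways. In both, genericity and (4) guarantee its hypotheses.

**(A)** For generic $x\in\mathbb R^d$, take $y=P_M(x)$ and $u=x-y$. Then $y_{U_J}=x_{U_J}$, and (1) gives
$$K(x)\lesssim Q+\sum_{j\in U_J}\Lambda_j,\qquad x_S=\Phi(u):=\nabla\Omega(u)+u. \tag{8}$$

**(B)** For generic $z\in M_I$, let $y$ be the point $y^\pm$ that attains the maximum in $L_{I,s}(z)$. A nonzero normal $u$ at $y$ satisfies $\langle u,y-z\rangle>0$, so it can be scaled to make $y-z=u_s\mathbf 1_s$. Then $s\in S$, $J\ne I$, and $y_{U_J}=z_{U_J}$. Every $a\in Z_I(z)$ has $e=u_s\mathbf 1_s$ and $\Delta=2u_s^2$. Therefore
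$$L_{I,s}(z)\lesssim Q,\qquad z_S=\Phi_s(u):=\nabla\Omega(u)-u_s\mathbf 1_s. \tag{9}$$

## 3. Upper Bounds for Random Inputs

We integrate (8) and (9) in the variables $\tau_j=-\log|u_j|$, $j\in S$, one orthant at a time. A *forest* means a rooted spanning forest on $S$ in which each edge is labeled by an active group containing both its ends. We write $j\xrightarrow{i}j'$ for an edge with child $j$, parent $j'$, and label $i$.

**Proposition 3.1.** *For $1<p<\infty$, the absolute Jacobian determinant of $\Phi$ with respect to $\tau$ is*
$$\sum_{F}\ \prod_{\text{roots }j}|u_j|\prod_{j\xrightarrow{i}j'}(p-1)\lambda_i\Big(\frac{|u_j|}{\|u_{G_i}\|_p}\Big)^{p-1}\Big(\frac{|u_{j'}|}{\|u_{G_i}\|_p}\Big)^{p}, \tag{10}$$
*where $F$ ranges over all forests. For $\Phi_s$, it is the same sum restricted to forests whose only root is $s$.*

*Proof.* The matrix $\mathcal L=\operatorname{diag}(u)\nabla^2\Omega(u)\operatorname{diag}(u)$ has off-diagonal entries
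$$-\sum_{i:\ j,j'\in G_i}(p-1)\lambda_i\frac{|u_j|^p|u_{j'}|^p}{\|u_{G_i}\|_p^{2p-1}}.$$
Its rows sum to zero because $\Omega$ is homogeneous of degree one. It is therefore the Laplacian of a weighted multigraph. The matrix-tree theorem (Chaiken, 1982) states that $\det(\mathcal L+\operatorname{diag}(\mu))$ is the sum over rooted spanning forests of $\prod_{\text{roots}}\mu_j$ times the product of the edge weights.

For $\Phi$, take $\mu_j=u_j^2$. For $\Phi_s$, take $\mu=-u_s^2\mathbf 1_s$. Removing the two diagonal factors and passing from $u$ to $\tau$ divides the determinant by $\prod_j|u_j|$. Assigning each divisor to the root $j$ or to the edge leaving $j$ gives (10). □

For the rest of this section, $p\ge2$ and $\frac12\le\alpha<1$. Put $Y_i=\min_{j\in G_i\cap S}\tau_j$ and
$$\omega_F=\prod_{\text{roots }j}\exp(-|\tau_j|)\prod_{j\xrightarrow{i}j'}\exp\big[-(p-1)(\tau_j-Y_i)-p(\tau_{j'}-Y_i)\big].$$
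In case (A) we have $|x_j|\ge|u_j|$, so by (2), $f(x)$ times the term of $F$ in (10) is $O(\omega_F)$. In case (B) we have $|u_s|\le\operatorname{diam}M$, so the term itself is $O(\omega_F)$.

The next lemma shows where cascades enter and why $p=2$ is special.

**Lemma 3.1.** *Let $F$ be a forest, let $j\in X\subset S$, and put $W_X=\max_{j'\in X}|u_{j'}|$. Then $\int(1+|u_j|^{-2\alpha/3})\,\omega_F\,d\tau\lesssim1$ and*
$$\int\big(|u_j|^{2/3}W_X^{1/3}\big)^{-\alpha}\omega_F\,d\tau\lesssim(1-\alpha)^{-m-1}. \tag{11}$$
*If $p>2$, we may take $m=0$. If $p=2$, we may take $m$ to be the length of a cascade that starts at a root of $F$, uses only active groups and coordinates in $S$, and has its last coordinate, and no other, in $X$.*

*Proof.* Take the values of $\tau$ at the roots and its differences along the edges as variables. This change has Jacobian one. An edge with difference $\zeta$ contributes a factor at most $\exp(-(p-1)|\zeta|)$.

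Let $j_0,\dots,j_n=j$ be the path from a root to $j$, with edge labels $i_1,\dots,i_n$. Put $\zeta_0=\tau_{j_0}$ and $\zeta_l=\tau_{j_l}-\tau_{j_{l-1}}$, so that $|u_j|^{-1}=\exp\sum_l\zeta_l$. The first assertion now follows by integrating each variable separately. Since $W_X\ge|u_j|$, so does (11) for $p>2$: the integral in $\zeta_0$ is $O((1-\alpha)^{-1})$ and the others are bounded.

Let $p=2$. Define the nonnegative quantities
$$\pi_l=\tau_{j_{l-1}}-Y_{i_l}\quad(1\le l\le n),\qquad \pi_*=\tau_j-\min_{j'\in X}\tau_{j'}.$$
Write $\zeta^\pm$ for positive and negative parts. The $l$th edge contributes $\exp(-\zeta_l-3\pi_l)$, which is at most $\exp(-|\zeta_l|-\pi_l)$ because $\pi_l\ge\zeta_l^-$. The first factor in (11) equals $\exp(\alpha\tau_j-\alpha\pi_*/3)$. Its product with the factors of the root $j_0$ and the path edges is therefore at most
$$\exp\Big[-(1-\alpha)\sum_l\zeta_l^+-\frac{\Pi}{6}\Big],\qquad \Pi=\pi_*+\sum_{l\ge1}\pi_l+\sum_{l\ge0}\zeta_l^-. \tag{12}$$

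We select indices backward along the path. First select the least $l$ with $j_l\in X$. Having selected $l>0$, select the least $l'$ with $j_{l'}\in G_{i_l}$, which is smaller than $l$. This produces $0=l_0<\dots<l_m$, and
$$j_{l_0},\ G_{i_{l_1}},\ j_{l_1},\ \dots,\ G_{i_{l_m}},\ j_{l_m}$$
is a cascade of the required kind. By construction,
$$\sum_{l_{\nu-1}<l<l_\nu}\zeta_l\le\pi_{l_\nu},\qquad\sum_{l>l_m}\zeta_l\le\pi_*.$$
Hence $|\zeta_l|\le\Pi$ for every unselected $l$, and
$$(n+1)\Pi\ge\sum_{l\text{ selected}}\zeta_l^-+\sum_{l\text{ unselected}}|\zeta_l|.$$
Insert this in (12) and integrate. Each of the $m+1$ selected variables contributes $O((1-\alpha)^{-1})$. Every other variable, on or off the path, contributes $O(1)$. □

**Theorem 3.1.** *Let $\kappa=r$ if $p=2$, and $\kappa=1$ if $p>2$. For $\frac12\le\alpha<1$ and small $\varepsilon$,*
$$\mathbb E\,K(x)^\alpha\lesssim(1-\alpha)^{-\kappa},\qquad \mathbb E\,N_\varepsilon(x)\lesssim\log^{\kappa+1}(1/\varepsilon).$$

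*Proof.* For $p=2$, let $\kappa(I,s)$ be the greatest length of a closed cascade starting at $s$ within the subfamily $I$. For $p>2$, let $\kappa(I,s)=1$. We prove by induction on $|I|$ that
$$\int_{M_I}L_{I,s}(z)^\alpha\,dz\lesssim(1-\alpha)^{-\kappa(I,s)}. \tag{13}$$
By (9), Proposition 3.1, and the area formula, the left side is bounded by a constant times a finite sum of integrals
$$\int_{M_J}\int Q^\alpha\,\omega_F\,d\tau\,dz_{U_J},$$
where $J\subsetneq I$ and $s$ is the only root of $F$. This upper bound does not require $\Phi_s$ to be injective. The outer integral is absent when $J$ is empty, which covers the base case.

Since $\alpha\le1$, we may treat the terms of (7) separately. By Lemma 3.1, the first two kinds of term contribute $O(1)$.

For a link, apply (11) with $X=(G_i\cup G_h\cup G_{h'})\cap S$. This suffices when $p>2$. When $p=2$, let $s_0,\dots,s_m$ be the coordinates of the resulting cascade. All three groups avoid $s_0,\dots,s_{m-1}$, and we extend the cascade by one step.

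- If $s_m\in G_i$, append $G_i$ and one of $j,j'$ that differs from $s_m$. Close with $G_h$ or $G_{h'}$ accordingly.
- If $s_m\notin G_i$, append $G_h,j$ or $G_{h'},j'$, choosing a group that contains $s_m$. Close with $G_i$.

In either case $m+1\le\kappa(I,s)$, as needed.

For a term $\Lambda_j^{q/2}/W_i$, the integral factors. Take $X=G_i\cap S$ and any $j'\in X$. Since $W_i\ge|u_{j'}|^{2/3}W_X^{1/3}$, the integral in $\tau$ is $O((1-\alpha)^{-m-1})$.

- If $p>2$, then $m=0$. Also $\frac12<q/2<1$, so the induction hypothesis gives $\int\Lambda_j^{\alpha q/2}\le\int\Lambda_j^{q/2}\lesssim1$.
- If $p=2$, the induction hypothesis gives a total exponent of $m+1+\kappa(J,j)$. Append $G_i,j$ to the cascade, followed by a longest closed cascade from $j$ within $J$. If the latter has length zero, close with any group of $J$ containing $j$. The groups of $J$ avoid $S$, so the result is a closed cascade. Thus $m+1+\kappa(J,j)\le\kappa(I,s)$.

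This proves (13).

Now integrate the $\alpha$th power of (8) against $f$. The same estimates apply to $Q$, except that the cascades may start at any root. The additional terms $\Lambda_j$ are covered by (13). No exponent exceeds $\kappa$, which proves the moment bound.

Finally, Lemma 2.1 gives $N_\varepsilon\lesssim\varepsilon^{\alpha-1}K^\alpha\log(1/\varepsilon)$. Take expectations with $\alpha=1-1/\log(1/\varepsilon)$. □

## 4. Lower Bounds

We construct two families of inputs by prescribing the proximal point $u$. Given $J$ and $u\in\mathbb R^S$, set $x_S=\Phi(u)$. Let $x_{U_J}$ range over a fixed ball about zero, small enough that it has a decomposition with $\|b_i\|_q\le\lambda_i/2$ for all $i\in J$. Together with (4), this defines a feasible $b$ with $x=u+\sum_i b_i$ and $u$ normal to each $C_i$ at $b_i$. Hence $b$ is a solution.

The map $\Phi$ is strictly monotone and thus injective. All entries of $u$ will be at most a small constant $c_0$, so $f(x)\gtrsim1$. Any single term of (10) therefore bounds the density in $\tau$ from below, up to a constant.

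**Family 1.** Fix a closed cascade $s_0,H_1,\dots,H_m,s_m$ with $m\ge1$ and closing group $H$. Let $J$ consist of the groups that avoid $s_0,\dots,s_{m-1}$. The *level* of any other group is the least $l$ for which it contains $s_l$. The level of $j\in S$ is the greatest level of a group containing $j$. In particular, $s_l$ has level $l$ for $l<m$.

For $\gamma_0,\dots,\gamma_{m-1}\in(0,c_0]$, set $u_{s_l}=\gamma_0\cdots\gamma_l$. Let $u_j$ range over $[u_{s_l}/2,u_{s_l}]$ for every other coordinate $j$ of level $l$. A group of level $l$ then has $W_i=u_{s_l}$. Put $W=\gamma_0\cdots\gamma_{m-1}$.

Consider the tree rooted at $s_0$ that joins $s_l$ to $s_{l-1}$ through $H_l$ for $1\le l<m$, and joins every other coordinate of level $l$ to $s_l$ through a group of that level. For $p=2$, its term in (10) has order $W$.

**Family 2.** Let $p>2$, and suppose that two groups share two coordinates, one of which is $s_0$. Take $J=\emptyset$ and $u_{s_0}=W\le c_0$. Let the other $u_j$ range over $[W/2,W]$ on the connected component of $s_0$ in the overlap structure, and over $[c_0/2,c_0]$ elsewhere. A forest with one tree per component gives a term of order $W$ in (10).

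In both families, every active group has $W_i\gtrsim W$. There are also two groups with $W_i\le W$, at least one of them active, whose intersection supports a unit vector $v\perp u$. In Family 1 they are $H_m$ and $H$. If $H$ is inactive, take $v=\mathbf 1_{s_m}$. Otherwise both contain $s_{m-1}$ and $s_m$, and we choose $v$ in that coordinate plane.

**Lemma 4.1.** *Let $x$ belong to Family 1 with $p=2$, or to Family 2. If $c_0$ and $\varepsilon$ are small enough and $W\ge\varepsilon^{1/50}$, then $N_\varepsilon(x)\gtrsim W^{-1}\log(1/\varepsilon)$.*

*Proof.* Within distance $cW$ of $b$, each active block is projected from outside its disk onto a smooth, positively curved part of the boundary. Each inactive block stays inside its disk. The sweep map is therefore $C^2$ there, with uniformly bounded derivatives. Its derivative $T$ at $b$ maps into the tangent space
$$V=\Big\{\xi\in\prod_i\mathbb R^{G_i}:\langle u,\xi_i\rangle=0\text{ for all }i\Big\}.$$

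Differentiating the block optimality conditions gives $T=\mathrm{Id}-B^{-1}A$ on $V$, where $A$ is the symmetric operator defined by
$$\langle\xi,A\xi\rangle=\Big\|\sum_i\xi_i\Big\|^2+\sum_{i\text{ active}}\langle\xi_i,R_i\xi_i\rangle.$$
Here $R_i$ is $\|u_{G_i}\|$ times the shape operator of the boundary of $C_i$ at $b_i$, so its eigenvalues have order $W_i$. The operator $B$ is $\rho\,\mathrm{Id}$ plus the block lower triangular part of $A$, diagonal included. Thus $\|B\|\lesssim1$ and $B+B^\top\succeq\mathrm{Id}$.

Define the seminorm $|\xi|_0^2=\|\sum_i\xi_i\|^2+\sum_{i\text{ active}}\|\xi_i\|^2$, which depends only on $J$. Its kernel is $\ker A$. For $\xi\in V$ and feasible $a$, we have
$$W|\xi|_0^2\lesssim\langle\xi,A\xi\rangle\lesssim|\xi|_0^2,\qquad g(a)\gtrsim W|a-b|_0^2, \tag{14}$$
the last by (1) and (5). Placing $v$ and $-v$ in the two distinguished blocks gives $|\xi|_0\ge1$ and $\langle\xi,A\xi\rangle\lesssim W$. The smallest positive eigenvalue of $A$ therefore has order $W$.

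Let $A'$ and $B'$ be the compressions of $A$ and $B^{-1}$ to the range of $A$, and put $E=A'^{1/2}B'A'^{1/2}$. Having bounded norm and uniformly positive symmetric part is preserved by inversion and compression. Hence
$$\operatorname{tr}E^{-1}\gtrsim\operatorname{tr}A'^{-1}\gtrsim1/W,$$
so $E$ has an eigenvalue of modulus $O(W)$. The constants so far do not depend on $c_0\le1$. For small $c_0$, the spectral radius of $\mathrm{Id}-E$ is thus at least $\exp(-CW)$. Since $A^{1/2}T^n=(\mathrm{Id}-E)^nA^{1/2}$ on $V$, for each $n$ there is a unit vector $\xi\in V$ with
$$|T^n\xi|_0\gtrsim\sqrt W\exp(-CWn). \tag{15}$$

We now control the nonlinear terms. For any unit $\xi\in V$ and small $t$, rescaling the active blocks of $b+t\xi$ gives a feasible start $a^0=b+t\xi+O(t^2)$ with $g(a^0)\lesssim t^2$. By (3), $\|a^l-b\|\lesssim t\sqrt n$ for $l\le n$. Letting $t\to0$, and recalling that $T$ maps into $V$, shows that $\|T^l\|\lesssim\sqrt n$ for $l\le n$. If $t\sqrt n/W$ is sufficiently small, each sweep has Taylor remainder $O(nt^2)$. Summing these remainders gives
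$$a^n-b=tT^n\xi+O(n^{5/2}t^2). \tag{16}$$

Choose $t=\varepsilon^{1/4}$ and $n=\lceil\log(1/\varepsilon)/(50CW)\rceil$, and take $\xi$ from (15). Then $t\sqrt n/W\to0$. The main term in (16) has seminorm $\gtrsim t\varepsilon^{0.03}$, while the remainder is $O(t\varepsilon^{0.2}\log^{5/2}(1/\varepsilon))$. By (14), $g(a^n)\gtrsim\varepsilon^{0.58}$, which exceeds $\varepsilon$ when $\varepsilon$ is small. Hence $N_\varepsilon(x)>n$. □

**Theorem 4.1.** *Suppose that two groups overlap and $\varepsilon$ is small.*

1. *If $p=2$, then $\mathbb E\,N_\varepsilon\gtrsim\log^{r+1}(1/\varepsilon)$.*
2. *If $p>2$ and two groups share two coordinates, then $\mathbb E\,N_\varepsilon\gtrsim\log^2(1/\varepsilon)$.*
3. *If $p<2$, then $N_\varepsilon(x)\gtrsim\varepsilon^{1-2/p}$ on a fixed set of positive probability.*

*Proof.* For the first claim, use Family 1 with $m=r$ and $\gamma_l\in[\varepsilon^{1/(50r)},c_0]$. The density factor $W$ cancels the factor $1/W$ of Lemma 4.1:
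$$\mathbb E\,N_\varepsilon\gtrsim\int W\cdot\frac{\log(1/\varepsilon)}{W}\prod_{l=0}^{r-1}\frac{d\gamma_l}{\gamma_l}\gtrsim\log^{r+1}(1/\varepsilon).$$
The second claim follows in the same way from Family 2, whose only small parameter is $W$.

For the third, choose groups $G_i,G_h$ and coordinates $s_0\in G_i\setminus G_h$ and $s_1\in G_i\cap G_h$. Use Family 1 with the cascade $s_0,G_i,s_1$, closed by $G_h$, and with $\gamma_0\in[c_0/2,c_0]$. By (10), these inputs have positive probability. Modify the solution $b$ in two blocks:
$$a_i^0=(1-t^q/\lambda_i^q)^{1/q}\,b_i+t\mathbf 1_{s_1},\qquad a_h^0=b_h-t\mathbf 1_{s_1}.$$
For small $t$, this start is feasible and $g(a^0)\lesssim t^q$. By (3), the entry $a^n_{is_1}$ stays above $t/2$ while $n\le ct^{2-q}$. During that time (6) gives $g(a^n)\gtrsim t^q$. Take $t^q$ to be a large constant multiple of $\varepsilon$, and note that $2/q-1=1-2/p$. □

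## 5. Alternative Analyses

Block descent on convex problems has a general $O(1/n)$ guarantee (Beck & Tetruashvili, 2013). For cyclic projections onto semialgebraic convex sets, Borwein et al. (2014) obtain explicit polynomial rates. Our introductory example is an instance of the familiar tangency phenomenon that they study. Error bounds for group-penalized regression, such as those of Li & Li (2026), concern the outer problem rather than the decomposition into summands.

Closer to our subject, Wang & Pong (2023) prove linear convergence of a Dykstra-type method under relative interior and genericity assumptions. Drusvyatskiy et al. (2016) establish quadratic growth for generic semialgebraic problems. Such results do not describe how the rate deteriorates near exceptional inputs, which is what determines $\mathbb E\,N_\varepsilon$.

Estimating the distribution of a condition number is a classical program (Demmel, 1988). Here, distance to ill-posedness alone is too crude. At an interior point at distance $\gamma$ from the boundary of $M$, it gives $K\lesssim\gamma^{-2}$, which controls moments only below order $1/2$. Logarithmic complexity in Theorem 3.1 comes from controlling all moments below order one. Reading powers of a logarithm from the order of a pole is a standard device, familiar in learning theory from Watanabe (2009).

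## 6. Applications

**The ring design.** The experiments of Lange et al. (2019) use $k\ge3$ groups arranged in a ring, with each coordinate in two consecutive groups. Following the ring gives a closed cascade of length $k-2$. None is longer: when $m\ge2$, the groups $H_1,\dots,H_m$, the closing group, and the second group containing $s_0$ are all distinct. Thus $\mathbb E\,N_\varepsilon\asymp\log^{k-1}(1/\varepsilon)$ for $p=2$. Their overlaps contain at least two coordinates, so the order drops to $\log^2(1/\varepsilon)$ for every finite $p>2$.

**Graph-guided penalties.** If the groups are the edges of a simple graph, a closed cascade of length $m\ge1$, with its closing group, is a path with $m+1$ edges. For $p=2$ and a graph with two adjacent edges, the exponent of the logarithm is therefore the length of a longest path. In particular, computing this exponent is NP-hard.

**Linear convergence with high probability.** For $p\ge2$, Markov's inequality with $\alpha=1-1/\log t$ gives
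$$\mathbb P(K>t)\lesssim t^{-1}\log^\kappa t$$
for large $t$. The linear rate asserted by Lange et al. (2019) thus holds for almost every input and every start, with a quantitative bound on the chance of a poor contraction factor.

## 7. Discussion

For $p=2$, an input whose proximal point decreases by factors $\gamma_0,\dots,\gamma_{r-1}$ along a cascade can slow the method by the reciprocal of their product. Such inputs occur with probability of the order of that same product. All scales therefore contribute equally, and each level of overlap adds one logarithm.

Our constants depend on the dimension and the groups, so the results describe the dependence on accuracy for a fixed design. The lower bounds concern the least favorable start, and they cannot hold for the zero start in general: for tree-structured groups and $p=2$, one suitably ordered sweep from zero with $\rho=0$ is exact (Jenatton et al., 2011). We have not determined the exact power of $1/\varepsilon$ for $p<2$, or the exact order for $p>2$ when no two groups share two coordinates.
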